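# The Price of Decentralization in Deadline-Constrained Wireless Networks with Packet Replication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-hop networks with unreliable links, hard end-to-end deadlines and average energy budgets. Singh and Kumar showed that decentralized policies lose no throughput when each packet exists as a single copy. We allow packets to be replicated and overheard, and determine the worst-case factor that decentralization then costs. We assume that receptions are independent across attempts and receivers, and that there is no interference or peak-power constraint.

For deadlines of at most $\Delta$ slots the factor is exactly $1/\theta_{\Delta-1}=\Delta/2+O(\log\Delta)$, where $\theta_0=1$ and $\theta_{k+1}=1-e^{-\theta_k}$. If at most $d$ nodes can hear a transmission, it is $\Theta(\min\{\Delta,d\ln\Delta\})$, and it is $(1+o(1))\,d\ln\Delta$ when $d=o(\Delta/\ln\Delta)$. The guarantees hold simultaneously for all unicast and multicast flows, on networks of any size, without control messages. The converses hold even if neighbors exchange unlimited free control messages at one hop per slot. For unicast flows, a linear program gives simple policies that attain these factors to within $9/8+o(1)$ in the first case and $1+o(1)$ in the last.

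## I. Introduction

A scheduler that must meet deadlines would like to know the state of the network, but reports of that state travel no faster than the packets do. Singh and Kumar [1] found a setting in which this does not matter. Under average constraints on transmissions, the network problem separates into one problem per packet. The state of a packet is its location and its time-till-deadline, and the node holding it knows both. Decentralization is therefore free.

This argument needs the packet to be in one place. Tight deadlines, however, leave no time for retransmissions, and networks then resort to redundancy. Consider a line of $\Delta$ links of reliability $1/2$, with unit budgets, one arrival per slot and deadline $\Delta$. One attempt per hop gives throughput $2^{-\Delta}$. Admitting a fraction $1/m$ of the packets and making $m=\lceil\log_2 2\Delta\rceil$ parallel attempts per hop gives at least $1/(2m)$. More generally, a packet may be sent along several routes, overheard by several receivers, or wanted by several destinations.

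Once copies are allowed, the state of a packet is the *set* of nodes holding it, which no single node observes. A central controller can keep one copy and cancel the rest. A node acting alone must either risk wasting energy on a duplicate or risk discarding the last copy. We ask what remains of the theorem of [1] in this situation.

Our first result, Theorem 1, answers the question exactly in the worst case. With independent receptions and average budgets, a decentralized policy can retain the fraction $\theta_{\Delta-1}\approx2/\Delta$ of any centralized throughput vector, and no larger fraction can be guaranteed. For $\Delta=2,3,4,5$ the loss factors are about $1.58$, $2.13$, $2.67$ and $3.20$, however many nodes, flows and destinations there are. The theorem also gives the exact tradeoff with energy. To retain a fraction $1-\varepsilon$, the smallest integer by which budgets must be multiplied is $\lceil\ln(1/\varepsilon)/\theta_{\Delta-2}\rceil$.

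Theorem 2 treats networks in which a transmission has at most $d$ possible receivers. For $d=o(\Delta/\ln\Delta)$ the loss is $(1+o(1))\,d\ln\Delta$, and it is attained by choosing the receivers in advance and repeating the packet. The point-to-point channel model of [1] is the case $d=1$, so replication already creates a gap of $(1+o(1))\ln\Delta$ there. For $d$ beyond the order $\Delta/\ln\Delta$ the loss is $\Theta(\Delta)$.

The policies behind these two theorems use large headers. For unicast flows, Theorem 3 replaces them by policies computed from a linear program. A node then needs only the flow and time-till-deadline of a copy, and the transmission mode or addressee with which it arrived.

The converses are worst-case statements. Against policies with free control messages they use exponentially large trees, except for $d=1$, where $O(\Delta)$ nodes suffice. Against policies that handle each packet separately and use no control messages, the converse of Theorem 1 holds on networks of polynomial size.

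## II. System Model

Time is slotted. Each node $v$ has a finite set of transmission *modes*, and we write $a\in v$ if $a$ is one of them. An *attempt* in mode $a$ sends one packet, takes one slot, and uses energy $c_a>0$. Node $u$ hears it with probability $p_{au}$. These events are independent across receivers and across attempts, including attempts made in the same slot. The *fan-out* of the network is
$$d=\max_a|\{u:p_{au}>0\}|.$$

A node that has a packet may keep it, and may make any finite number of attempts with it in a slot. The limit superior of the expected energy per slot used by node $v$ must not exceed its budget $M_v>0$.

Flow $f$ has a source, a set $D_f$ of destinations, and a relative deadline $\Delta_f\le\Delta$. It is *unicast* if $|D_f|=1$. Its arrivals are bounded and i.i.d. over slots, with mean $A_f>0$. A packet generated at the start of slot $\tau$ has *age* $t$ at the start of slot $\tau+t$. For $g\in D_f$, the throughput $q_{fg}$ is the limit inferior of the expected number of distinct packets per slot that reach $g$ by age $\Delta_f$. Routes are unrestricted.

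We compare three nested classes of policies.

1. A **local** policy handles each packet separately. A node's attempts are a randomized function of the packet's flow and time-till-deadline, the copies of it that the node has heard, including their headers, and the outcomes of the node's own attempts with it.

2. A **signalling** policy lets each node use shared randomness and everything it has observed about all packets. In every slot, each node may also send an arbitrary control message to each neighbor. Two nodes are neighbors if either can hear the other. Control messages are free, error-free and take one slot, but carry no payload.

3. A **centralized** policy uses the entire past of the network.

The rate region of a class is the closure of the set of nonnegative vectors dominated by its feasible throughput vectors. Thus $\Lambda_{\rm loc}\subseteq\Lambda_{\rm sig}\subseteq\Lambda_{\rm cen}$.

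The *price of decentralization* $P_{\rm loc}(\Delta,d)$ is the least $P$ such that $\Lambda_{\rm cen}\subseteq P\Lambda_{\rm loc}$ for every network with deadlines at most $\Delta$ and fan-out at most $d$. We define $P_{\rm sig}(\Delta,d)$ in the same way, and write $d=\infty$ when the fan-out is unrestricted. Clearly $1\le P_{\rm sig}\le P_{\rm loc}$.

Throughout, $\Delta\ge2$ and
$$\theta_0=1,\qquad\theta_{k+1}=1-e^{-\theta_k}.\tag{1}$$
For $\theta>0$ we have $\frac12\le\frac1{1-e^{-\theta}}-\frac1\theta\le\frac12+\frac\theta{12}$. Hence $1/\theta_k=k/2+O(\log k)$.

## III. Previous Works

Reference [2] develops the theory of timely throughput for a single hop. Reference [1] obtains the packet-by-packet decomposition for multi-hop networks, and [3] extends it to routing and power control. Reference [4] treats a Markov environment. Power control can represent repeated attempts on one link, but in these models a packet still occupies one node. Hard link capacities are studied in [3], [5], [6], and interference in [7], [8]. Those constraints couple different packets, whereas the difficulty here arises among copies of one packet.

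Opportunistic routing [9]–[11] exploits overhearing by learning who received a transmission and then selecting a forwarder. Network coding [12], [13] avoids that step by coding over batches, and its capacity guarantees impose no deadline. Gossip routing [14] forwards each copy with a fixed probability. We know of no earlier determination of the gap between centralized and decentralized timely throughput under replication.

Several of our tools have precedents. Our policy branches independently along a tree of histories while preserving marginals. This idea comes from the rounding algorithms for group and directed Steiner trees [15], [16], whose success probability is inversely proportional to the depth. Random branching also underlies the lower bounds of [17]. Recursion (1) is the classical one for a critical Poisson branching process [18], and $\theta_1=1-1/e$ is the correlation-gap constant [19]. The logarithmic cost of redundancy on a long line appears in [20]. The program in Section IX is a relaxed, time-expanded form of the flow constraints of [12].

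## IV. Reduction to a Single Packet

The first half of the argument of [1], the separation into packets, survives replication. A *single-packet policy* for flow $f$ is a centralized policy for one packet alone in the network. Let $y_{fg}$ be its probability of timely delivery to $g$, and let $e_{fv}$ be the expected energy it uses at $v$.

**Lemma 1.** *For every $q\in\Lambda_{\rm cen}$ and $\varepsilon>0$ there are single-packet policies with*
$$A_fy_{fg}\ge q_{fg}-\varepsilon,\qquad\sum_fA_fe_{fv}\le M_v$$
*for all $f$, $g\in D_f$ and $v$.*

*Proof.* Take a feasible centralized policy whose throughputs are at least $q_{fg}-\varepsilon/2$, and a horizon $T$. For flow $f$, choose a pair $(\tau,i)$ with $\tau\le T$ with probability
$$\frac{\mathbb P(\text{at least }i\text{ packets of }f\text{ arrive in slot }\tau)}{A_fT}.$$
Simulate the network conditional on the existence of this packet. Use the real channel for its attempts and private randomness for everything else.

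Then $A_fTy_{fg}$ is the expected number of timely deliveries to $g$ among the packets of $f$ generated in the first $T$ slots. Similarly, $A_fTe_{fv}$ is the expected energy that $v$ spends on these packets before their deadlines. So $A_fy_{fg}\ge q_{fg}-\varepsilon/2-o(1)$ and $\sum_fA_fe_{fv}\le M_v+o(1)$ as $T\to\infty$. Discarding packets at the source with probability $o(1)$ restores the budgets. ∎

The following conventions apply to single-packet policies. Storage is treated as an attempt of zero energy, heard surely by the sender and by no one else. Every holder makes one such attempt in every slot. The *holders* at age $t+1$ are then exactly the nodes that hear an attempt made at age $t$.

Order the attempts of each slot, and *credit* each holder to the first attempt it hears. Following credits backwards gives every holder a unique *chain* of attempts from the source. The packet reaches $g$ on time exactly when $g$ is a holder at age $\Delta_f$.

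We draw the policy's own randomness in advance as a seed. Given the seed, the *history* $H_t$ of outcomes before age $t$ takes finitely many values and determines the attempts at age $t$.

## V. Decentralizing a Single-Packet Policy

A node cannot learn the true history, so we let each copy carry a simulated one. A *token* at age $t$ is a pair $(v,H_t)$, where $v$ really has the packet and $H_t$ is a simulated history in which $v$ is a holder. The source draws a seed and starts with one token. The **branching policy** has two rules.

1. For each token $(v,H_t)$, node $v$ really makes the attempts that $H_t$ prescribes for it. The header of attempt $i$ contains the seed, $H_t$ and $i$.

2. When node $u$ really hears such an attempt, it privately samples the outcomes of all other attempt–receiver pairs prescribed by $H_t$. Together with its own reception, these define $H_{t+1}$. If $u$ is credited to $i$ in $H_{t+1}$, it creates the token $(u,H_{t+1})$.

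Different tokens use different attempts, even at the same node. This policy is local.

**Lemma 2.** *The branching policy uses expected energy $e_{fv}$ at every node $v$. It delivers the packet on time to each $g\in D_f$ with probability at least $\theta_{\Delta-1}y_{fg}$.*

*Proof.* It suffices to argue for a fixed seed. Suppose $u$ is credited in $H_{t+1}$ to attempt $i$ of node $v$. Only a token $(v,H_t)$ can create $(u,H_{t+1})$, and it does so with probability
$$\mathbb P(u\text{ hears }i\mid H_t)\,\mathbb P(H_{t+1}\mid H_t,\ u\text{ hears }i)=\mathbb P(H_{t+1}\mid H_t).$$
By induction, the expected number of tokens $(v,H_t)$ is $\mathbb P(H_t)$ for every holder $v$ in $H_t$. This proves the claim about energy.

Now fix $g$. Under the centralized policy, let $b(v,H_t)$ be the conditional probability, given $H_t$, that $g$ is a holder at age $\Delta_f$ and its chain passes through $v$ at age $t$. Let $\sigma(v,H_t)$ be the probability that a token $(v,H_t)$ or one of its descendants makes an attempt at age $\Delta_f-1$ that $g$ hears. We claim that
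$$\sigma(v,H_t)\ge\theta_{\Delta_f-1-t}\,b(v,H_t).\tag{2}$$

For $t=\Delta_f-1$, the chain can pass through $v$ only if $g$ hears one of the attempts of $v$. The token makes those same attempts, so (2) holds.

For smaller $t$, put $\theta=\theta_{\Delta_f-2-t}$. Write $b(v,H_t)=\sum_{i,u}b_{iu}$, according to the attempt $i$ and the next holder $u$ on the chain. Thus
$$b_{iu}=\sum_{H_{t+1}:\ u\text{ is credited to }i}\mathbb P(H_{t+1}\mid H_t)\,b(u,H_{t+1}).$$
By the induction hypothesis, the pair $(i,u)$ produces a successful token with probability at least $\theta b_{iu}$. Different pairs use different receptions, private samples and later attempts, so they succeed independently. Therefore
$$\sigma(v,H_t)\ge1-\prod_{i,u}(1-\theta b_{iu})\ge1-e^{-\theta b(v,H_t)}\ge(1-e^{-\theta})\,b(v,H_t).$$
The last step uses concavity and $b\le1$. This proves (2).

At the source, the average of $b$ over the seed is $y_{fg}$. Since $\theta_{\Delta_f-1}\ge\theta_{\Delta-1}$, the lemma follows. ∎

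For small fan-out it is better to choose the receivers in advance.

**Lemma 3.** *For every $h>\ln\Delta$,*
$$P_{\rm loc}(\Delta,d)\le\frac{d(h+1)}{1-\Delta e^{-h}}.$$

*Proof.* The source simulates a complete run of the single-packet policy and puts it in the header. Suppose this run credits $u$ to a non-storage attempt of $v$ in mode $a$ at age $t$. Then $v$, if it really has the packet, makes $\lceil h/p_{au}\rceil$ attempts in that mode at that age. Node $u$ misses all of them with probability at most $e^{-h}$. Each simulated chain is therefore realized with probability at least $1-\Delta e^{-h}$.

Node $u$ is credited to a given simulated attempt with probability at most $p_{au}$. So the expected number of real attempts per simulated attempt is at most
$$\sum_{u:\,p_{au}>0}p_{au}\,(h/p_{au}+1)\le d(h+1).$$
Admit each packet with probability $1/(d(h+1))$ and apply Lemma 1. ∎

## VI. Limits on Decentralized Policies

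Our converses use *layered* networks. Each node has a depth, and every possible reception goes from some depth $t$ to depth $t+1$. There is one unicast flow, from depth $0$ to depth $\Delta$, with one arrival per slot and deadline $\Delta$. All modes have unit energy. In Sections VI–VIII storage is not counted as an attempt.

Fix the packet generated in slot $\tau$. An attempt by a node of depth $t$ is *timely* if it is made in slot $\tau+t$. A node is *reached* if it is the source or hears a timely attempt of a reached node. The packet can meet its deadline only if the destination is reached.

Generate all channel outcomes in advance, with one independent variable for each mode, slot, attempt number and receiver. Call a variable timely if it belongs to a potential timely attempt. Let $\Omega$ denote all the other randomness, including that of the policy. The *view* of $v$ consists of $\Omega$ and the timely variables whose receiver is $v$ or has a directed path to $v$.

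**Lemma 4.** *Under a signalling policy on a layered network, the timely attempts of a node are determined by its view.*

*Proof.* Consider a timely variable whose receiver $u$ has depth $j$. It first affects the knowledge of any node at the start of slot $\tau+j$. At that point it affects only $u$ and the sender, which has depth $j-1$. Its influence then spreads by at most one hop per slot.

To affect a node of depth $t$ by the start of slot $\tau+t$, the influence must start at $u$ and increase its depth in every slot. That node is therefore $u$ or a descendant of $u$. ∎

We choose $\tau$ uniformly from $\{1,\dots,T\}$ and include it in $\Omega$. The expected number of timely attempts of a node is then at most its budget plus $o(1)$. The throughput is at most the probability that the destination is reached, plus $o(1)$. We let $T\to\infty$ and omit these terms.

On a tree, Lemma 4 makes the subtrees below a node conditionally independent given its view. We abstract this property as follows.

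A *$p$-branching process* starts with one individual at depth $0$ and ends at depth $\Delta-1$. Each individual $v$ has a random type, which includes the types of its ancestors and determines an integer $n_v\ge0$. Before the last depth, it has finitely many child positions. Given its type, the subprocesses at these positions are independent, and each position is occupied with probability at most $n_vp$. The process *succeeds* if some individual at depth $\Delta-1$ has $n_v\ge1$.

**Lemma 5.** *Let $p\le1/4$ and $\kappa>0$. Suppose a $p$-branching process satisfies $\mathbb E\sum_{v\text{ at depth }t}n_v\le\kappa$ for every $t$. Then it succeeds with probability at most*
$$1-e^{-\kappa\theta_{\Delta-2}}+3\Delta\kappa\sqrt p.$$

*Proof.* Let $s_v$ be the probability, given the type of $v$, that its subprocess succeeds. Put $Y_t=\mathbb E\sum_{v\text{ at depth }t}s_v$. Since $s_v\le n_v$, we have $Y_t\le\kappa$.

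For a child position $c$ of $v$, let $r_c$ be the conditional probability that it is occupied and its subprocess succeeds. Put $S_v=\sum_cr_c$. Then $s_v=1-\prod_c(1-r_c)$, and the expected sum of $S_v$ over depth $t$ is $Y_{t+1}$.

If $n_v\le p^{-1/2}$, then $r_c\le\sqrt p$, and so $1-r_c\ge e^{-(1+2\sqrt p)r_c}$. If $n_v>p^{-1/2}$, then $s_v\le n_v\sqrt p$. In both cases
$$s_v\le\mathbf 1\{n_v\ge1\}\,(1-e^{-S_v})+\sqrt p\,(2S_v+n_v).$$
Let $m_t\le\kappa$ be the expected number of individuals at depth $t$ with $n_v\ge1$. We may assume $m_t>0$. Jensen's inequality gives
$$Y_t\le m_t\bigl(1-e^{-Y_{t+1}/m_t}\bigr)+3\kappa\sqrt p.\tag{3}$$

The right side increases with $m_t$, and $x\mapsto1-e^{-x}$ is increasing and $1$-Lipschitz on $[0,\infty)$. Starting from $Y_{\Delta-1}/\kappa\le\theta_0$, we obtain
$$Y_1/\kappa\le\theta_{\Delta-2}+3(\Delta-2)\sqrt p.$$
Finally, apply (3) at $t=0$, where $m_0\le1$. ∎

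## VII. The Exact Price of Decentralization

**Theorem 1.** *Consider the model of Section II. Let $\kappa\ge1$ be an integer and put $R=1-e^{-\kappa\theta_{\Delta-2}}$.*

*(a) In every network with deadlines at most $\Delta$, if $q\in\Lambda_{\rm cen}$ for budgets $M$, then $Rq\in\Lambda_{\rm loc}$ for budgets $\kappa M$.*

*(b) For every $\varepsilon\in(0,1)$ there is a network with one unicast flow of deadline $\Delta$ in which a centralized policy with budgets $M$ has throughput at least $1-\varepsilon$, while every signalling policy with budgets $\kappa M$ has throughput at most $R+\varepsilon$.*

*(c) With "local" in place of "signalling", the network in (b) can be chosen to have size polynomial in $\Delta$, $\kappa$ and $1/\varepsilon$.*

*In particular,*
$$P_{\rm loc}(\Delta,\infty)=P_{\rm sig}(\Delta,\infty)=\frac1{\theta_{\Delta-1}}.$$

*Proof.* (a) Take the policies of Lemma 1, and run $\kappa$ independent instances of the branching policy for each packet. By Lemma 2, the energy is multiplied by $\kappa$. By Lemma 2 and concavity, the delivery probability to $g$ is at least
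$$1-(1-\theta_{\Delta-1}y_{fg})^\kappa\ge\bigl(1-(1-\theta_{\Delta-1})^\kappa\bigr)y_{fg}=Ry_{fg}.$$

(b) Let $p$ be small and put $W=\lceil p^{-1}\ln(\Delta/\varepsilon)\rceil$. Take a $W$-ary tree of depth $\Delta-1$ rooted at the source. Each internal node has one mode, heard by each child with probability $p$. Each leaf has a reliable link to the destination. A tree node of depth $t$ has budget $W^{-t}$.

The centralized policy makes one attempt per slot and chooses the next sender uniformly among the nodes that hear it. It is feasible by symmetry. It fails with probability at most $\Delta(1-p)^W\le\varepsilon$.

Under a signalling policy, take the reached tree nodes as individuals and their views as types. Let $n_v$ be the number of timely attempts of $v$. By Lemma 4 this is a $p$-branching process, and each depth has total budget $\kappa$. Lemma 5 gives the claim once $p$ is small enough.

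(c) Replace the tree by a source followed by $\Delta-1$ layers of $W$ nodes. An attempt is heard by each node of the next layer with probability $p$, and the last layer has reliable links to the destination. The source has budget $1$ and each relay has budget $1/W$. The centralized policy is unchanged.

Given a local policy with budgets $\kappa M$, define an unfolded process. Every reception of a timely attempt carrying the packet creates a new individual. This individual acts as the receiving node would act if that were its only reception, using fresh randomness. The result is a $p$-branching process.

The unfolded process can be coupled to the real one so that they agree outside the event $B$ that some relay hears two such attempts. Given at most $J$ attempts in a layer, a double reception has probability at most $J^2Wp^2$. Markov's inequality, with $J=(Wp^2)^{-1/3}$, gives
$$\mathbb P(B)\le\Delta(\kappa/J+J^2Wp^2)\le2\Delta\kappa(Wp^2)^{1/3}=:\beta.$$

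On $B$ the unfolded process may make very many attempts, so Lemma 5 does not yet apply. Let $N$ be its total number of attempts and put $\mu=\sqrt\beta$. Reweight its law by $e^{-\mu N}/Z$, where
$$Z=\mathbb Ee^{-\mu N}\ge1-\beta-\mu\Delta\kappa.$$
The weight is a product over individuals, and each factor is at most $1$. Reweighting therefore preserves the conditional independence of subprocesses, and it can only reduce the probability that a position is occupied. The new law is again a $p$-branching process.

Reweighting lowers the probability of any event by at most $1-Z$. Since $Ne^{-\mu N}\le1/\mu$, the expected number of attempts at each depth is now at most $\kappa'=(\kappa+\beta/\mu)/Z$. By Lemma 5, the real delivery probability is at most
$$1-e^{-\kappa'\theta_{\Delta-2}}+3\Delta\kappa'\sqrt p+(1-Z)+\beta.$$
Because $Wp^2\le p\,(1+\ln(\Delta/\varepsilon))$, this is at most $R+\varepsilon$ for some $p$ with $1/p$ polynomial in $\Delta$, $\kappa$ and $1/\varepsilon$.

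The final assertion follows from (a) and (b) with $\kappa=1$, for which $R=\theta_{\Delta-1}$. ∎

## VIII. Networks with Bounded Fan-Out

### A. Point-to-point links

We begin with a small network for $d=1$. Fix $\varepsilon\in(0,1)$ and put $k=\lceil(2/\varepsilon)\ln L\rceil$. Place $L$ identical stages in series.

A stage contains two reliable paths, $b_1\to\dots\to b_k$ and $c_1\to\dots\to c_k$. Node $b_i$ has a reliable link to a *radio* $r_i$, which has a link of reliability $1-e^{-\varepsilon}$ to $c_i$. The node $c_k$ is the $b_1$ of the next stage. Radio $r_i$ has budget $e^{-\varepsilon(i-1)}$, and other nodes have budget $2$. This network is layered, with $\Delta=L(k+1)$ and $O(\Delta)$ nodes.

A centralized policy tries the radios of each stage in turn until one succeeds. It is feasible and has throughput at least $1-1/L$.

Under a signalling policy, Lemma 4 shows that no radio can use the outcomes of its own stage. Let $x$ be $\varepsilon$ times the number of timely attempts by the radios of a stage, so that $\mathbb Ex\le\varepsilon/(1-e^{-\varepsilon})\le1+\varepsilon$. Given $\Omega$ and the earlier stages, this stage is crossed with probability at most $1-e^{-x}$. If $y_j$ is the probability of crossing $j$ stages, Jensen's inequality gives
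$$y_{j+1}\le y_j\bigl(1-e^{-(1+\varepsilon)/y_j}\bigr).$$
Assume $y_L>0$ and put $v_j=(1+\varepsilon)/y_j\ge1$. Then $v_{j+1}\ge v_j+e^{-v_j}$, so $e^{v_{j+1}}\ge e^{v_j}+1$. Hence the throughput is at most $(1+\varepsilon)/\ln L=(1+\varepsilon+o(1))/\ln\Delta$.

### B. General fan-out

For larger $d$ we must also exclude policies that mix repetition with branching. Fix $\eta\in(0,1)$. For a failure probability $F\in[0,1]$ define
$$\varphi(F)=\frac{1-F^\eta}{\eta}.$$
We have $\varphi''\ge1-\eta$ on $(0,1]$, and
$$1-F\le\varphi(F)\le\min\{(1-F)/\eta,\ -\ln F\},\tag{4}$$
$$\varphi(FF')=\varphi(F)+\varphi(F')-\eta\,\varphi(F)\varphi(F').\tag{5}$$
The next lemma shows how much one broadcast raises the cost per unit of $\varphi$.

**Lemma 6.** *There is a constant $K=K(\eta)$ with the following property. Let $x,I\ge0$ and $F_1,\dots,F_d\in[0,1]$. Put $\rho=1-e^{-x/d}$ and $F=\prod_i(1-\rho+\rho F_i)$. Then*
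$$x+I\rho\sum_i\varphi(F_i)\ge(I+\gamma)\,\varphi(F)\tag{6}$$
*for $\gamma=1$, and also for every $\gamma\ge1$ such that $I\ge K\gamma\,(\gamma+e^{\gamma/(\eta d)})$.*

*Proof.* The case $x=0$ is trivial. Put $s=1-F$ and $t_i=\rho(1-F_i)$, so that $\sum_it_i\ge s$. Write
$$G:=\rho\sum_i\varphi(F_i)-\varphi(F)=\sum_i\delta_i+\delta,$$
where $\delta_i=\rho\varphi(F_i)-\varphi(1-t_i)$ and $\delta=\sum_i\varphi(1-t_i)-\varphi(F)$. By (5), $\delta\ge0$. Strong convexity and $\varphi(1)=0$ give
$$\delta_i\ge\frac{1-\eta}2\,\rho(1-\rho)(1-F_i)^2=\frac{1-\eta}2\,(1-\rho)\,\frac{t_i^2}{\rho}.\tag{7}$$
Inequality (6) says that $x+IG\ge\gamma\varphi(F)$. Since $F\ge e^{-x}$, (4) gives $\varphi(F)\le x$, which settles $\gamma=1$.

Put $c=\eta(1-\eta)/18$. We claim that
$$G\ge\frac{c\,e^{-x/d}s^2}{\min\{x,1\}}.\tag{8}$$
For $x\le1$, sum (7) and use $\sum_it_i^2\ge s^2/d$ and $d\rho\le x$. For $x>1$, if some $t_i\ge s/3$, then (7) alone gives (8).

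Otherwise, take the shortest initial segment of indices for which $F'=\prod(1-t_i)$ satisfies $1-F'\ge s/3$. Then $1-F'\le2s/3$. The product $F''$ over the remaining indices therefore satisfies $1-F''\ge s/3$. By (4) and (5), $\delta\ge\eta\varphi(F')\varphi(F'')\ge\eta s^2/9$. This proves (8).

If $x\ge\gamma\varphi(F)$, then (6) holds because $G\ge0$. Otherwise, (4) gives $x<\gamma/\eta$ and $s\ge\eta\varphi(F)>\eta x/\gamma$. Substituting into (8),
$$G\ge\frac{c\eta^2}{\gamma}\,\varphi(F)\,\max\{x,1\}\,e^{-x/d}.$$
The function $xe^{-x/d}$ is unimodal. So, for $0\le x\le\gamma/\eta$,
$$\max\{x,1\}\,e^{-x/d}\ge\min\{e^{-1},\ \gamma e^{-\gamma/(\eta d)}\}.$$
With $K=e/(c\eta^2)$, the assumption on $I$ now gives $IG\ge\gamma\varphi(F)$. ∎

**Theorem 2.** *In the model of Section II, both $P_{\rm loc}(\Delta,d)$ and $P_{\rm sig}(\Delta,d)$ are*
$$\Theta(\min\{\Delta,\ d\ln\Delta\})$$
*for all $\Delta\ge2$ and $d\ge1$, with absolute constants. If $\Delta\to\infty$ and $d=o(\Delta/\ln\Delta)$, both are $(1+o(1))\,d\ln\Delta$.*

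*Proof.* The upper bounds follow from Theorem 1 and Lemma 3. Take $h=\ln2\Delta$ for the first assertion and $h=\ln\Delta+\ln\ln\Delta$ for the second. For the lower bounds we may assume that $\Delta$ is large, since $P_{\rm sig}\ge1$.

*The network.* Fix $\varepsilon\in(0,1)$ and put
$$m=\frac1{1-e^{-\varepsilon}},\qquad L=\left\lfloor\frac{\varepsilon(\Delta-1)}{m+1}\right\rfloor.$$
We build a tree of *relays* and *radios*. The source is a relay of level $0$ and depth $0$.

A relay of level $j<L$ and depth at most $\Delta-3$ has reliable links to two children, a relay of level $j$ and a radio. The radio has one mode and $d$ children. These are relays of level $j+1$, and each hears an attempt with probability $1-e^{-\varepsilon/d}$.

A relay of level $L$ and depth $t$ is joined to the destination by its own reliable path of $\Delta-t$ links. All other relays are leaves. The network is layered.

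*The centralized policy.* Forward the packet on all reliable links. Starting from a chosen relay of level $j$, let the radios along its path of level-$j$ relays make one attempt each, in turn, until an attempt is heard. Choose one of the receivers and repeat.

Ignoring the deadline, a level takes $m$ attempts and $m+1$ slots on average. By Markov's inequality, the throughput is at least $1-\varepsilon$.

Give each radio its expected usage as its budget, plus positive amounts summing to $1$. Give every other node budget $2$. Define *effort* to be $\varepsilon$ times the number of timely radio attempts. Since $\varepsilon m\le1+\varepsilon$, every feasible policy has expected effort at most $(1+\varepsilon)L+1$.

*Signalling policies.* Let $I_0=0$ and $I_{\ell+1}=I_\ell+\gamma_\ell$, where each pair $(I_\ell,\gamma_\ell)$ is permitted by Lemma 6. For a reached node, condition on its view. Let $F$ be the probability that the destination is not reached through its subtree, and let $C$ be the expected effort in that subtree. We claim that every reached relay of level $L-\ell$ satisfies
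$$C\ge I_\ell\,\varphi(F).\tag{9}$$

This is trivial for $\ell=0$. Assume it for $\ell$, and consider a reached radio whose children have level $L-\ell$. By Lemma 4, its view determines its effort $x$. Each child is reached independently with probability $\rho=1-e^{-x/d}$, and the children's subtrees are independent.

Let $F_i$ and $C_i$ be the failure probability and expected effort of the subtree of child $i$, given that this child is reached. By (9) and convexity, $C_i\ge I_\ell\varphi(F_i)$. Lemma 6 then gives, for the radio,
$$C\ge x+\rho\sum_iC_i\ge I_{\ell+1}\varphi(F).$$

Now consider a relay of level $L-\ell-1$. Its view determines the views of the radios along its path of same-level relays, because those links are reliable. Their subtrees are independent, so their failure probabilities multiply and their efforts add. An unreached radio has failure probability $1$. Equation (5) gives (9) for this relay, which completes the induction.

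Apply (9) at the source, average over $\Omega$, and use $1-F\le\varphi(F)$. This yields
$$P_{\rm sig}(\Delta,d)\ge\frac{(1-\varepsilon)\,I_L}{(1+\varepsilon)L+1}.\tag{10}$$

*Choice of increments.* Let $1\le\gamma^*\le\eta^2d\ln L$, so that $e^{\gamma/(\eta d)}\le L^\eta$ for all $\gamma\le\gamma^*$. Start with increment $1$. After using an increment $\gamma$ for $\lceil2K(2\gamma+L^\eta)\rceil$ levels, we have $I\ge2K\gamma(2\gamma+L^\eta)$. Lemma 6 then permits the increment $\min\{2\gamma,\gamma^*\}$. Doubling in this way and then staying at $\gamma^*$ gives
$$I_L\ge\gamma^*\bigl(L-K'(\gamma^*+L^\eta\ln2\gamma^*)\bigr),\tag{11}$$
where $K'\ge1$ depends only on $\eta$.

For the first assertion, take $\varepsilon=\eta=1/2$ and $\gamma^*=\min\{\eta^2d\ln L,\ L/(4K')\}$. For large $\Delta$ we have $L=\Theta(\Delta)$ and $I_L\ge\gamma^*L/2$. So (10) gives the bound.

For the second, fix $\varepsilon$ and $\eta$, and take $\gamma^*=\eta^2d\ln L=o(L)$. By (10) and (11),
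$$P_{\rm sig}(\Delta,d)\ge(1-o(1))\,\frac{1-\varepsilon}{1+\varepsilon}\,\eta^2d\ln\Delta.$$
Let $\varepsilon\downarrow0$ and $\eta\uparrow1$. ∎

## IX. Obtaining the Policies

The policies of Section V start from a centralized policy, whose state space is exponentially large. For unicast flows this can be avoided.

Include the storage modes of Section IV. For each flow, with its index suppressed, introduce $y\in[0,1]$ and nonnegative variables $x_{at}$ and $z_{aut}$ for $0\le t<\Delta_f$. Put $Z_{at}=\sum_uz_{aut}$ and impose
$$z_{aut}\le p_{au}x_{at},\qquad Z_{at}\le x_{at}.\tag{12}$$
For $a\in v$, regard $z_{aut}$ as flow from $(v,t)$ to $(u,t+1)$. Require $z$ to be a flow of value $y$ from the source at age $0$ to the destination at age $\Delta_f$. The flows are coupled by
$$\sum_fA_f\sum_{a\in v}\sum_tc_ax^f_{at}\le M_v\quad\text{for every }v.\tag{13}$$
Given weights $\alpha_f\ge0$, maximize $\sum_f\alpha_fA_fy_f$. The size of this linear program is polynomial in $\Delta$ and in the numbers of nodes, modes and flows.

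Define $\vartheta_0=1$ and $\vartheta_{k+1}=\vartheta_k-\frac9{16}\vartheta_k^2$. Then $1/\vartheta_k=9k/16+O(\log k)$.

**Theorem 3.** *In the model of Section II, suppose all flows are unicast. The value of the program is at least the optimal centralized weighted throughput. Every feasible solution yields two feasible local policies. They deliver each packet of flow $f$ on time with probability at least*
$$\vartheta_\Delta\,y_f\qquad\text{and}\qquad\frac{1-\Delta e^{-h}}{dh+1}\,y_f,$$
*respectively, where $h>\ln\Delta$ is arbitrary. Their decisions use only the flow, the time-till-deadline, and the mode or addressee of a received attempt.*

*Proof.* Given a single-packet policy, let $y$ be its delivery probability. Let $x_{at}$ be its expected number of attempts in mode $a$ at age $t$. Let $z_{aut}$ be the probability that the packet is delivered and the destination's chain uses such an attempt to reach $u$. These quantities satisfy (12) and form a flow. Lemma 1 gives the first assertion.

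In the first policy, the source creates a token with probability $y$. A token at $(v,t)$ chooses $a\in v$ with probability proportional to $Z_{at}$. Put $r=x_{at}/Z_{at}\ge1$. The token makes $N\in\{\lfloor r\rfloor,\lceil r\rceil\}$ attempts, where $\mathbb EN=r$. Each reception at $u$ independently creates a token with probability $z_{aut}/(p_{au}x_{at})$.

By induction, the expected number of tokens at $(v,t)$ equals the flow through $(v,t)$. The expected number of attempts in mode $a$ at age $t$ is therefore at most $x_{at}$, and (13) gives feasibility. Tokens of age $\Delta_f$ occur only at the destination.

Given the mode and $N$, the number $X$ of children of a token is a sum of independent Bernoulli variables with total mean $N/r$. If $\xi$ is the fractional part of $r$, then for each mode
$$\mathbb EX=1,\qquad\mathbb EX(X-1)\le\frac{\mathbb EN^2}{r^2}\le1+\frac{\xi(1-\xi)}{(1+\xi)^2}\le\frac98.$$
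Suppose each child leads to delivery with probability at least $s$. Children act independently, so the token leads to delivery with probability at least
$$\mathbb E\bigl[1-(1-s)^X\bigr]\ge s-\tfrac9{16}s^2.$$
Backward induction on the age gives the bound $\vartheta_\Delta y$.

In the second policy, the source admits the packet with probability $y/(dh+1)$. Its holder at $(v,t)$ chooses a pair $(a,u)$ with $a\in v$, with probability proportional to $z_{aut}$. It makes $\lceil h/p_{au}\rceil$ attempts addressed to $u$, and only $u$ continues. Each step fails with probability at most $e^{-h}$, which gives the stated delivery probability. By (12), the expected number of attempts in mode $a$ at age $t$ is at most
$$\frac1{dh+1}\sum_{u:\,p_{au}>0}z_{aut}\,(h/p_{au}+1)\le x_{at}.$$
So this policy is also feasible. ∎

## X. Conclusions

Average constraints separate packets from one another, but they do not separate the copies of one packet. With independent receptions, the resulting worst-case loss from decentralization is exactly $1/\theta_{\Delta-1}$. With fan-out $d$ it is of order $\min\{\Delta,d\ln\Delta\}$. Control messages that travel at the speed of the data do not improve either statement. For unicast flows, policies driven by the time-till-deadline attain the optimal order in every regime.

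The branching policy needs different tokens at one node to obtain independent channel outcomes. Our upper bounds therefore do not cover links whose attempts in a slot all succeed or fail together. Whether the price remains polynomial in $\Delta$ in that model is left open, as is the effect of interference.
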